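# Which Upcoding Can Be Audited? A Complete Graphical Criterion for Identifying Overpayment Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Medicare Advantage insurers are paid for the diagnoses they report, while the true diagnoses are unobserved. Recent work estimates misreporting from anchors, which are downstream variables such as prescriptions. Its point estimates require a private anchor for each diagnosis and a reference population with the opposite reporting bias. We determine exactly when overpayment is identified if anchors are shared and a reference may be missing. We assume binary, conditionally independent anchors and allow misreporting to be arbitrarily coordinated across diagnoses. Generically, the overpayment under a payment rule is identified if and only if every diagnosis that the rule uses (1) is covered by every maximum matching of the diagnosis–anchor graph, and (2) lies in no unresolved bottleneck, an obstruction that can be found in polynomial time. The criterion shows that sharing anchors can help. A ring of $N\ge3$ diagnoses and $N$ anchors can be audited from one insurer's data alone, whereas $N$ private anchors cannot. For a class of graphs that includes the ring, we give a closed-form estimator. Its sample complexity is logarithmic in $N$ and exponential in the size of a beneficiary's cluster of reported diagnoses. We show that the exponential dependence is necessary.

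## 1. Introduction

A model that allocates money according to reported features gives agents a reason to misreport them (Hardt et al., 2016). In Medicare Advantage (MA), insurers gain from reporting additional diagnoses, a practice known as upcoding (Geruso and Layton, 2020; MedPAC, 2025). A regulator wants to know how much each insurer has been overpaid, but does not see the true diagnoses.

Zapzalka et al. (2025) observed that a false diagnosis does not change downstream variables, called anchors, and used this to estimate misreporting rates against a clean dataset. Zapzalka et al. (2026) replaced the clean dataset by *data-stitching*. Their estimator, SCaMEr, combines a population that only upcodes with one that only downcodes, such as Traditional Medicare (TM).

They leave three obstacles. First, one drug often treats several conditions. They call this cross-feature interference and fall back on sensitivity bounds when it occurs. Second, stitching does not apply when all agents misreport in the same direction. Third, MA and TM must treat a given condition in the same way.

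We show that one bipartite graph, linking diagnoses to their anchors, decides when each obstacle is real. Take three diagnoses and three drugs. If each drug treats one diagnosis, an insurer's own data do not determine any misreporting rate. If each drug treats a different pair of diagnoses, the same data generically determine all three rates. No reference population is then needed, and nothing has to be assumed about how other plans treat their patients.

Our contributions are: **(1)** a necessary and sufficient criterion for identifying the overpayment under any payment rule, for any anchor graph, any collection of directional agents, and any pattern of shared treatment protocols (Theorem 1); **(2)** exact versions of the criterion under hidden confounding of a known set of anchors and under a cap on the number of reported diagnoses (Corollaries 2 and 3); **(3)** a single-insurer estimator with a finite-sample guarantee, and a lower bound (Theorem 2 and Proposition 1).

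### Generalizable Insights about Machine Learning in the Context of Healthcare

Whether a payment model can be audited can be checked before any claims are collected, because the check uses only the list of treatments for each condition. The check also says where a reference population is needed and which treatments must be comparable across populations. Discarding shared anchors can remove the information that makes an audit possible.

## 2. Related Work

**Misreporting Detection.** The closest work is Zapzalka et al. (2025, 2026). We use their anchors, their directional assumption and their idea of stitching. Chang et al. (2024) rank agents by their tendency to misreport, and Enache and Rose (2026) compare the timing of codes in MA and TM. Kaur et al. (2026) choose payment features given unmanipulated samples. Our question is which overpayments can be determined at all.

**Misclassification and Mixture Proportions.** Identification from conditionally independent measurements is classical (Hall and Zhou, 2003; Mahajan, 2006; Hu, 2008). The case of one feature with two anchors is covered by that literature and by Hirose et al. (2026). Katz-Samuels et al. (2019) identify models with candidate label sets under joint irreducibility, which we do not assume. Functions of proxies that reproduce a latent quantity in expectation are familiar from Kuroki and Pearl (2014) and Miao et al. (2018).

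**Models with Many Binary Latent Variables.** Exact graphical conditions are known when each measurement has one parent (Gu, 2022) and for Boolean factor models (Lin and Xu, 2026). For general tables, Lee and Gu (2025) give a sufficient "double triangular" condition and separate necessary conditions. Their argument, like that of Allman et al. (2009), rests on the uniqueness of a tensor decomposition. With $N$ features and $N$ binary anchors, the unconstrained decomposition of our data is not unique, even when the report is used as a further view. We use the order structure of directional reports instead. Our Lemma 3 is a graph-structured analogue of the trisecant lemma (Chiantini and Ciliberto, 2002; see also Johnston et al., 2023). That lemma concerns points in general position, whereas our product distributions share factors. The matching tools are due to Dulmage and Mendelsohn (1958) and Lovász (1970).

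## 3. Preliminaries

### 3.1. Setup

There are finitely many agents, $N$ binary features and $M$ binary anchors. For each agent $a$ we observe the law of the report $X\in\{0,1\}^N$ and the anchors $Y\in\{0,1\}^M$. The true features $X^*$ are latent. We work within one stratum of the observed covariates, and nothing is assumed to be constant across strata.

A known bipartite graph $G$ links features to the anchors they may affect. We write $\mathrm{pa}(j)$ for the features linked to anchor $j$, and $\mathrm{ch}(T)$ for the anchors linked to a set $T$ of features. We identify binary vectors with sets, and $z\oplus i$ is $z$ with coordinate $i$ flipped.

**Definition 1 (Overpayment)** *For a payment rule $r:\{0,1\}^N\to\mathbb R$, let $OP_r(a)=\mathbb E_a[r(X)-r(X^*)]$.*

The rule may contain interactions and hierarchies. For an agent that upcodes feature $i$, the misreporting rate $MR_i(a)=P_a(X_i^*=0\mid X_i=1)$ equals $OP_r(a)/P_a(X_i=1)$ with $r(z)=z_i$.

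### 3.2. Assumptions

**Assumption 1 (Directional Misreporting)** *Each agent has a known direction $d^a\in\{0,1\}^N$, and $X_i\in\{X_i^*,d_i^a\}$ for every $i$.*

Thus $d_i^a=1$ allows upcoding and $d_i^a=0$ allows downcoding. The joint law $J_a(x,z)=P_a(X=x,X^*=z)$ is otherwise unrestricted. This permits any comorbidity, selection into plans and genuine adaptation. It also lets an agent choose which codes to add from a beneficiary's whole true profile.

**Assumption 2 (Anchor Model)** *Given $(X,X^*)$, the anchors are independent, with $P_a(Y_j=1\mid X,X^*)=f_j^a(X^*_{\mathrm{pa}(j)})$ for unknown tables $f_j^a$.*

**Assumption 3 (Partial Invariance)** *For each anchor $j$ there is a known partition of the agents. Agents in the same class have the same table for $j$, and are said to share $j$.*

The classes may be singletons, so no invariance is required.

**Assumption 4 (Local Overlap)** *Let $\Gamma_j=\mathrm{pa}(\mathrm{ch}(\mathrm{pa}(j)))$. For every $a$, $j$ and $v\in\{0,1\}^{\Gamma_j}$, we have $P_a(X_{\Gamma_j}=X^*_{\Gamma_j}=v)>0$.*

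A quantity is *identified* if it takes the same value in every model that satisfies Assumptions 1–3 and gives the same observed laws. Competing models need not be generic or satisfy Assumption 4. "Almost every" refers to Lebesgue measure on the tables $f$ and on the laws $J=(J_a)$ allowed by Assumption 1.

### 3.3. Prior work: Zapzalka et al. (2026)

Suppose anchor $j$ has the single parent $i$, and is shared by an upcoder $a$ and a downcoder $b$. Then $f_j(0)=\mathbb E_a[Y_j\mid X_i=0]$ and $f_j(1)=\mathbb E_b[Y_j\mid X_i=1]$. Within a stratum, stitching gives

$$MR_i(a)=\frac{f_j(1)-\mathbb E_a[Y_j\mid X_i=1]}{f_j(1)-f_j(0)}.$$

Without $b$, the value $f_j(1)$ is unknown. With a second parent, both conditional means are mixtures over another latent feature.

## 4. Methods

### 4.1. The Criterion

A feature is *essential* if every maximum matching of $G$ covers it. Let $I$ be the set of essential features. A nonempty set $T\subseteq I$ is *tight* if $|\mathrm{ch}(T)|=|T|$.

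**Definition 2 (Bottleneck)** *A bottleneck is a pair $(T,j)$ in which $T$ is an inclusion-minimal tight set and $T\subseteq\mathrm{pa}(j)$. It is resolved for agent $a$ if some agent $b$ shares $j$ with $a$ and has $d_i^b\ne d_i^a$ for at least one $i\in T$.*

**Definition 3 (Auditable Feature)** *A feature is auditable for $a$ if it is essential and lies in no bottleneck that is unresolved for $a$.*

**Theorem 1 (Complete criterion for overpayment)** *Let Assumptions 1–3 hold. Fix an agent $a$ and a payment rule $r$.*

*(i) Suppose $r$ depends only on features that are auditable for $a$. Then for almost every $f$ and every $J$ satisfying Assumption 4, $OP_r(a)$ is identified.*

*(ii) Suppose $r$ depends on some other feature. Then for almost every $(f,J)$, the values of $OP_r(a)$ compatible with the observed laws contain an interval of positive length.*

*The auditable features can be computed in polynomial time.*

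The exceptional set in (i) involves only the tables, so no reporting strategy that satisfies the assumptions can defeat the audit. Part (ii) shows that aggregation does not help: a total risk score is identified only when each of its features is.

| Graph | Without a reference | With an opposite agent that shares all anchors |
|---|---|---|
| One feature, one anchor | Not auditable | Auditable (the setting of SCaMEr) |
| Two features, one common anchor | Neither | Neither |
| Two features, two common anchors | Neither | Both |
| $\mathrm{pa}(1)=\{1\}$, $\mathrm{pa}(2)=\{1,2\}$ | Feature 1 only | Both |
| Ring, $N\ge3$: $\mathrm{pa}(j)=\{j,j+1 \bmod N\}$ | All | All |

**Corollary 1 (Anchor design)** *All features are auditable from a single agent's data if and only if $|\mathrm{ch}(T)|\ge|T|$ for every set $T$ of features, with strict inequality whenever $T$ is a nonempty subset of some $\mathrm{pa}(j)$.*

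Auditing all features always needs at least $N$ anchors. For $N\ge3$ the ring attains this minimum with no reference population. A single-agent design with only private anchors needs $2N$.

### 4.2. Why the Criterion Holds

Consider an upcoder, and let $Q_z$ be the law of $Y$ given $X^*=z$. The proof in Appendix A has three steps.

**Direction reveals subspaces.** Beneficiaries with report $x$ have true profiles $z\subseteq x$. The observed laws are therefore a triangular transform of the $Q_z$, and they reveal $\mathrm{span}\{Q_z:z\subseteq w\}$ whatever the reporting strategy is.

**Spare anchors make a subspace rigid.** Suppose every nonempty subset of $w$ has more anchors than members. We show that the span then contains no product distributions other than the $Q_z$, which identifies them. To learn the table of anchor $j$, we need this only for $w\subseteq\mathrm{pa}(j)$. This is why the ring needs no spare anchor overall.

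**Ambiguity stays inside bottlenecks.** An entry of a table can remain unknown only if its pattern agrees with the agent's direction on a whole bottleneck. An agent with a different direction supplies such entries. Any entries that are still unknown affect only the features inside unresolved bottlenecks. There is consequently a function $h$ with $\mathbb E_a[h(Y)]=\mathbb E_a[r(X^*)]$ in every compatible model.

### 4.3. Hidden Confounding and Sparse Reports

Suppose a hidden variable of any dimension may influence enrollment, the true diagnoses, the reports, and a known set $W$ of anchors.

**Corollary 2 (Hidden confounding)** *Let the law of $(X,X^*,Y_W)$ be unrestricted apart from Assumption 1. Let Assumptions 2 and 3 hold for the remaining anchors, conditionally on $(X,X^*,Y_W)$. Then Theorem 1 holds for the graph with $W$ deleted.*

Theorem 1(ii) treats every report as possible, but real beneficiaries carry few codes. Let $G[x]$ denote the graph restricted to the features in $x$.

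**Corollary 3 (Sparse reports)** *Consider a single upcoder with $|X|\le s$ and $P(X=X^*=x)>0$ whenever $|x|\le s$. If feature $i$ is auditable in $G[x]$ for every $x\ni i$ with $|x|\le s$, then $MR_i$ is identified for almost every $f$. Otherwise it is unidentified for almost every $f$ and almost every such $J$.*

For example, let the features be the edges of a graph on the anchors that has no cycle of length at most $s$. Then every rate is identified. For fixed $s$, such graphs can have superlinearly many edges (Erdős, 1959), so there can be far fewer anchors than diagnoses.

## 5. Finite-Sample Analysis

The latent profile takes $2^N$ values, and Zapzalka et al. (2026) note that stitching on many features at once leaves too few samples. We show that the cost depends on the codes that one beneficiary carries. We use $n$ independent samples from a single upcoder satisfying Assumption 2, and write $f_j(v)$ for $f_j(v\cap\mathrm{pa}(j))$. Fix an integer $s\ge1$ and replace genericity and overlap by explicit conditions.

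- **(E1)** Each feature has at least two anchors, and two features have at most one anchor in common.
- **(E2)** $|f_j(v)-f_j(v\oplus i)|\ge\gamma>0$ for all $j$, $v$ and $i\in\mathrm{pa}(j)$.
- **(E3)** $P(X\cap\Gamma_j=X^*\cap\Gamma_j=w)\ge\eta>0$ for all $j$ and all $w\subseteq\mathrm{pa}(j)$ with $|w|\le s$.

### 5.1. The Estimator

**Step 1: tables.** For each $i\in\mathrm{pa}(j)$, choose another anchor $k(i,j)$ of $i$. For $w\subseteq\mathrm{pa}(j)$ with $|w|\le s$, let

$$\phi_{j,w}=\mathbf 1\{X\cap\Gamma_j=w\}\prod_{i\in w}\big(Y_{k(i,j)}-f_{k(i,j)}(\emptyset)\big).$$

Each factor has mean zero when its diagnosis is false. We show that

$$f_j(w)=\mathbb E[Y_j\phi_{j,w}]\,/\,\mathbb E[\phi_{j,w}].\tag{1}$$

Estimate (1) by sample averages, first for $w=\emptyset$ and then for the other $w$. Clip the results to $[0,1]$.

**Step 2: rates.** For a report $x\ni i$, the *cluster* $K$ of $i$ consists of the features joined to $i$ by a chain in $x$ whose consecutive members have a common anchor. Call $K$ *good* if $|K|\le s$ and it has an ordering $i_1,\dots,i_m$, with anchors $j_1,\dots,j_m$, such that

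$$i_t\in\mathrm{pa}(j_t)\cap K\subseteq\{i_1,\dots,i_t\}\qquad\text{for all }t.$$

Under (E1), such an ordering exists whenever $G[K]$ has no cycle. This is the triangular structure of Lee and Gu (2025), applied to one beneficiary's codes. For a good cluster, fix such an ordering and put

$$H_i(x,y)=\sum_{v\subseteq K\setminus\{i\}}\ \prod_{t=1}^m\frac{y_{j_t}-f_{j_t}(v\oplus i_t)}{f_{j_t}(v)-f_{j_t}(v\oplus i_t)}.\tag{2}$$

Put $H_i=0$ if $i\notin x$ or the cluster is not good. Let $\widehat H_i$ be (2) with the estimated tables. The estimator $\widehat{MR}_i$ is the sum of $\widehat H_i$ over the sample, divided by the number of reports that contain $i$.

### 5.2. Guarantees

Let $\rho_i$ be the probability that the cluster of $i$ is not good, given $X_i=1$. It depends only on the observed reports.

**Theorem 2 (Single-insurer estimation)** *Assume (E1)–(E3). Let $\delta\in(0,1)$ and suppose*

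$$\epsilon:=\frac{32s^2 4^s}{\gamma^{2s+1}\eta^2}\sqrt{\frac{2\log(8M(N+1)^s/\delta)}{n}}\le1.$$

*Then, with probability at least $1-\delta$, every feature $i$ satisfies*

$$-\epsilon\ \le\ MR_i-\widehat{MR}_i\ \le\ \epsilon+\rho_i.$$

For an absolute constant $c$, it suffices to have $(c/\gamma)^{4s+2}\eta^{-4}\epsilon^{-2}\log(NM/\delta)$ samples. The value $\widehat{MR}_i-\epsilon$ is a valid lower confidence bound even when some clusters are large. The exponential dependence on $s$ cannot be removed.

**Proposition 1 (Lower bound)** *Let $s=2m-1$ and $\gamma^m\le1/2$. There are two models with the same graph and tables that satisfy (E1)–(E3) with $\eta=1/32$ and all $\rho_i=0$, and have the following property. If $n\le\gamma^{-(s+1)}/8$, then every estimator of $MR_m$ errs by at least $1/3$ with probability at least $1/4$ in one of the two models.*

## 6. Discussion

Theorem 1 sorts diagnoses into three groups. Essential diagnoses outside all bottlenecks can be audited from an insurer's own claims. Those inside a bottleneck need a reference with a different direction, and invariance is needed only for the anchors that form bottlenecks. Inessential diagnoses cannot be audited with any collection of directional agents, so further anchors or further assumptions are required.

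**Limitations** The results are theoretical, and we have not applied them to Medicare data. The price of dropping the reference population is conditional independence among anchors, which SCaMEr does not need. An insurer that inspects prescriptions before choosing codes violates Assumption 2. Such anchors can be placed in the set $W$ of Corollary 2, at the cost of losing them.

The graph must be known. The null set in Theorem 1(i) could contain particular parametric families, although Theorem 2 applies to all tables that satisfy its conditions. Theorem 1(ii) concerns binary anchors and unrestricted joint misreporting. Richer anchors, or independence of misreporting across features, may identify more. Finally, the constants in Theorem 2 are conservative, and its exponent differs from that of Proposition 1 by a constant factor.

## Appendix A. Proofs for Theoretical Results

Let $q(t)=(1-t,t)$. For a set $L$ of anchors and a given agent, write

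$$Q_z^L=\bigotimes_{j\in L}q(f_j(z)).$$

We omit $L$ when it contains all anchors. Let $\partial_jQ_z^L$ be this tensor with factor $j$ replaced by $(-1,1)$.

When we study one agent, we may flip coordinates so that its direction is all ones. Flipping only permutes the entries of the tables. We discard the null sets of the lemmas below for every agent, every flip and every choice of sets, which is a finite union.

### A.1. Proof for Lemma 1

We use the following form of the theorem of Dulmage and Mendelsohn (1958). Let $D=[N]\setminus I$. A maximum matching has size $\nu=|I|+|\mathrm{ch}(D)|$, and it matches $I$ to anchors outside $\mathrm{ch}(D)$.

Fix a maximum matching and let $B$ be the set of anchors matched to $I$. Then $\mathrm{pa}(B)\subseteq I$, and $|\mathrm{ch}(T)|\ge|T|$ for all $T\subseteq I$. A tight set $T$ is matched onto $\mathrm{ch}(T)$, so $\mathrm{ch}(T)\subseteq B$.

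**Lemma 1** *(a) A union of tight sets is tight. (b) If $\mathrm{pa}(j)$ contains a tight set, it contains a unique minimal one, denoted $T_j$. (c) If $(T,j)$ is a bottleneck and $i\in T$, then some matching of $T$ onto $\mathrm{ch}(T)$ matches $i$ to $j$.*

**Proof** For tight sets $T$ and $T'$,

$$
\begin{aligned}
|T|+|T'|&=|\mathrm{ch}(T\cup T')|+|\mathrm{ch}(T)\cap\mathrm{ch}(T')|\\
&\ge|\mathrm{ch}(T\cup T')|+|\mathrm{ch}(T\cap T')|\ \ge\ |T\cup T'|+|T\cap T'|.
\end{aligned}
$$

The two ends are equal, so equality holds throughout. This proves (a). It also shows that $T\cap T'$ is nonempty and tight when $T$ and $T'$ have a common anchor, which proves (b).

For (c), minimality gives $|\mathrm{ch}(S)|\ge|S|+1$ for every nonempty $S\subseteq T\setminus\{i\}$. By Hall's theorem, $T\setminus\{i\}$ can be matched into $\mathrm{ch}(T)\setminus\{j\}$. ∎

### A.2. Proof for Lemma 2

The *copy tables* of a matching $\mu$ are given by $f_{\mu(i)}(z)=z_i$.

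**Lemma 2** *Suppose a set $S$ of features is matched onto a set $L$ of anchors. For almost every $f$ and every $z$, the tensors $Q^L_{z'}$ with $z'=z$ off $S$ form a basis of $(\mathbb R^2)^{\otimes L}$.*

**Proof** At the copy tables they are the standard basis. Their determinant is therefore a nonzero polynomial in $f$. ∎

Anchors outside $\mathrm{ch}(T)$ do not depend on the features in $T$. Hence, for tight $T$ and $L\supseteq\mathrm{ch}(T)$, Lemma 2 gives

$$\mathrm{span}\{Q^L_{z'}:z'=z\text{ off }T\}=(\mathbb R^2)^{\otimes\mathrm{ch}(T)}\otimes Q_z^{L\setminus\mathrm{ch}(T)}.\tag{3}$$

### A.3. Proof for Lemma 3

**Lemma 3 (Rigidity)** *Suppose $|\mathrm{ch}(T)|>|T|$ for every nonempty $T\subseteq w$, and let $L\supseteq\mathrm{ch}(w)$. For almost every $f$, the tensors $Q_z^L$ with $z\subseteq w$ are linearly independent, and they are the only product distributions in their span $V(f)$.*

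**Proof** We work over $\mathbb C$ and drop the superscript $L$. Lovász (1970) proved that, under the stated condition, one can choose two anchors of each feature in $w$ so that the chosen pairs are the edges of a forest on $L$. We identify each feature in $w$ with its edge.

Call tables *forest tables* if, on subsets of $w$, each $f_k$ is an injective function of the edges incident to $k$. An example is $f_k^\circ(z)=\sum2^{-e}$, summed over the edges $e\in z$ incident to $k$. We first prove two claims for all forest tables, by induction on the number of edges.

In each inductive step, take a leaf $\ell$ with edge $e$ and other endpoint $k$. Let $\alpha_0,\alpha_1$ be the values of $q(f_\ell)$ at $z_e=0,1$. They form a basis of $\mathbb C^2$. Every $\tau\in V(f)$ has a unique expansion

$$\tau=\alpha_0\otimes\tau_0+\alpha_1\otimes\tau_1,\qquad \tau_b\in V_b:=\mathrm{span}\{Q_z^{-\ell}:z_e=b\},$$

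where $Q_z^{-\ell}$ omits factor $\ell$. Each $V_b$ comes from forest tables on the forest without $\ell$. Moreover,

$$Q_z^{-\ell}\text{ and }Q_{z'}^{-\ell}\text{ are not proportional if }z_e\ne z'_e,\tag{4}$$

because their factors at $k$ are different vectors with coordinate sum one.

*Claim 1: the $Q_z$ are independent, and every rank-one tensor in $V(f)$ is a multiple of one of them.*

This is clear when there are no edges. Independence follows from the expansion and induction. If $\tau$ has rank one, then $\tau_0$ and $\tau_1$ are multiples of the same rank-one tensor. By induction, each nonzero $\tau_b$ is a multiple of some $Q_z^{-\ell}$ with $z_e=b$. By (4), only one of them is nonzero. This proves the claim.

*Claim 2: if $z\subseteq w$ and $\tau=\sum_ju_j\partial_jQ_z$ lies in $V(f)$, then $u=0$.*

With no edges, $\tau$ is a multiple of $Q_z$ whose entries sum to zero. So $\tau=0$, and its one-dimensional marginals give $u=0$.

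Otherwise let $b=z_e$. The vector $(-1,1)$ is a nonzero multiple of $\alpha_{1-b}-\alpha_b$. Hence $\tau_{1-b}=c\,u_\ell Q_z^{-\ell}$ with $c\ne0$. This tensor lies in $V_{1-b}$, so Claim 1 and (4) force $u_\ell=0$. Then $\tau_b=\sum_{j\ne\ell}u_j\partial_jQ_z^{-\ell}$ lies in $V_b$, and induction gives $u=0$.

*Passing to generic tables.* For $p\in\mathbb C^L$, write $Q(p)=\bigotimes_jq(p_j)$, and let $f(z)=(f_j(z))_{j\in L}$. Let $\mathcal B$ be the set of complex tables for which the $Q_z$ are independent and $Q(p)\in V(f)$ for some $p\notin\{f(z):z\subseteq w\}$. By Chevalley's theorem on projections, $\mathcal B$ is constructible.

Suppose $f^n\in\mathcal B$ converges to $f^\circ$, with witnesses $p^n$. The $Q_z$ are independent at $f^\circ$, so $V(f^n)\to V(f^\circ)$. Normalize each factor $q(p_j^n)$ to unit length and pass to a convergent subsequence. The product of the limits is a rank-one tensor in $V(f^\circ)$. By Claim 1 it is proportional to some $Q_z$, and therefore $p^n\to f^\circ(z)$. Now

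$$\frac{Q(p^n)-Q(f^n(z))}{\|p^n-f^n(z)\|}\in V(f^n).$$

Along a further subsequence, these tensors converge to $\sum_ju_j\partial_jQ_z\in V(f^\circ)$ with $\|u\|=1$. This contradicts Claim 2.

So $\mathcal B$ misses a Euclidean neighborhood of $f^\circ$. A constructible subset of affine space is either Euclidean dense or contained in a proper algebraic subset, so $\mathcal B$ is of the second kind. The tables with dependent $Q_z$ also form a proper algebraic subset. The real points of both sets have measure zero. ∎

### A.4. Proof for Theorem 1(i)

Primes on $f$, $Q$ and $V$ denote any competing model with the same observed laws.

**Step 1: identifying entries from one agent.** Fix any agent $b$, and flip coordinates so that it upcodes. Let $j\in B$, and let $w\subseteq\mathrm{pa}(j)$ contain no tight set. Since $w\subseteq I$, Lemma 3 applies with $L=\mathrm{ch}(\mathrm{pa}(j))$.

For $x\subseteq w$, the observed vector $R_x=P_b(X\cap\Gamma_j=x,\ Y_L=\cdot)$ satisfies

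$$R_x=\sum_{z\subseteq x}P_b(X\cap\Gamma_j=x,\ X^*\cap\Gamma_j=z)\,Q_z^L.$$

The coefficient of $Q_x^L$ is positive by Assumption 4. By triangularity,

$$\mathrm{span}\{R_v:v\subseteq x\}=V_x:=\mathrm{span}\{Q_z^L:z\subseteq x\},$$

and this space has dimension $2^{|x|}$.

The same expansion in the competing model shows that $V_x\subseteq V'_x$. Since $V'_x$ has $2^{|x|}$ generators, they form a basis of $V_x$. They are product distributions, so Lemma 3 gives

$$\{Q_z'^L:z\subseteq x\}=\{Q_z^L:z\subseteq x\}\qquad\text{for every }x\subseteq w.$$

Take $x=w$ and remove the elements that arise from proper subsets of $w$. This leaves $Q_w'^L=Q_w^L$, and in particular $f'_j(w)=f_j(w)$.

**Step 2: stitching.** Return to the original coordinates. By Step 1 and Lemma 1(b), the competing and true tables of agent $b$ at $j\in B$ can differ at a pattern $z$ only if $T_j$ exists and $z=d^b$ on $T_j$.

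Suppose $(T_j,j)$ is resolved for $a$ by $b$. No pattern agrees with both $d^a$ and $d^b$ on $T_j$, and the two agents have the same table in each model. So that table is identified completely.

Now flip coordinates so that $a$ upcodes, and consider only its tables. For $j\in B$, we have shown that $f'_j(z)=f_j(z)$ unless $(T_j,j)$ is an unresolved bottleneck and $T_j\subseteq z$.

**Step 3: the remaining entries do not matter.** Both $r(z)$ and $Q_z^B$ depend only on $z\cap I$. By Lemma 2, there is a function $h$ with $\langle h,Q_z^B\rangle=r(z)$ for all $z$.

Fix $z$, and let $T$ be the union of the sets $T_j\subseteq z$ that belong to unresolved bottlenecks. By Lemma 1(a), $T$ is tight or empty. By Step 2, $Q_z'^B$ and $Q_z^B$ have the same factors outside $\mathrm{ch}(T)$. Hence (3) gives

$$Q_z'^B=\sum_{v=z\text{ off }T}c_vQ_v^B.$$

Summing the entries of both sides gives $\sum_vc_v=1$. No feature in $T$ is auditable, so $r(v)=r(z)$ in every term. Thus $\langle h,Q_z'^B\rangle=r(z)$ as well.

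In both models, therefore, $OP_r(a)=\mathbb E_a[r(X)-h(Y_B)]$. The right side depends only on the observed law. ∎

**Computation.** A feature is essential exactly when deleting it reduces the size of a maximum matching. By Hall's theorem, a set $S\subseteq I$ contains a tight set exactly when $S$ cannot be matched after some single anchor is deleted. By Lemma 1(b), $i\in T_j$ exactly when $\mathrm{pa}(j)\cap I$ contains a tight set and $(\mathrm{pa}(j)\cap I)\setminus\{i\}$ does not. Polynomially many matching computations therefore suffice.

### A.5. Proof for Theorem 1(ii)

Flip coordinates so that $a$ upcodes. We may assume that all entries of $J$ allowed by Assumption 1 are positive and that all table entries lie in $(0,1)$. For an agent $b$, let $Q$ be the matrix with rows $Q_z$. Its observed law is then $J_bQ$.

Suppose $r$ depends on a feature $i$ that is not auditable. Choose $z^\circ$ with $r(z^\circ)\ne r(z^\circ\oplus i)$.

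**Case 1: $i$ is not essential.** Every $Q_z$ lies in $(\mathbb R^2)^{\otimes\mathrm{ch}(D)}\otimes Q_z^{[M]\setminus\mathrm{ch}(D)}$, and the second factor depends only on $z\cap I$. Hence

$$\mathrm{rank}\,Q\le2^{|\mathrm{ch}(D)|+|I|}=2^\nu.$$

Take a maximum matching that misses $i$. Say it matches $S$ onto $L$, where $|S|=\nu$. By Lemma 2, the $2^\nu$ rows $Q_v$ with $v=z^\circ$ off $S$ are independent, so they span all rows. Thus

$$Q_{z^\circ\oplus i}=\sum_vc_vQ_v,\qquad\sum_vc_v=1.$$

The coefficients are determined by the marginals on $L$, and so they are rational functions of $f$. At the copy tables, these functions give $c_{z^\circ}=1$ and all other coefficients zero. Therefore $r(z^\circ\oplus i)-\sum_vc_vr(v)$ is a nonzero rational function, and it is nonzero for almost every $f$.

Let $\xi$ be the vector with entry $1$ at $z^\circ\oplus i$, entries $-c_v$ at the patterns $v$, and zeros elsewhere. Then $\xi^\top Q=0$, the entries of $\xi$ sum to zero, and $\langle\xi,r\rangle\ne0$.

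The row of $J_a$ for the all-ones report has only positive entries. Add $t\xi$ to this row. For small $|t|$, the result is a valid model with the same observed laws, and $OP_r(a)$ changes by $-t\langle\xi,r\rangle$.

**Case 2: $i$ lies in an unresolved bottleneck $(T,j)$.** Let $z^*=z^\circ\cup T$. For all agents that share $j$ with $a$, add $t$ to the entry $f_j(z^*)$. Leave all other entries and all other agents unchanged.

*The observed laws can be preserved.* Let $b$ share $j$ with $a$. Since the bottleneck is unresolved, $b$ upcodes every feature in $T$. The perturbation adds $t\,\partial_jQ_z$ to each row $z$ that agrees with $z^*$ on $\mathrm{pa}(j)$. Every such $z$ contains $T$.

By (3), $\partial_jQ_z$ is a combination of the rows $Q_v$ with $v=z$ off $T$, and its coefficients sum to zero. So the perturbed matrix is $(\mathrm{Id}+t\Theta_b)Q$, where the rows of $\Theta_b$ sum to zero.

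Write $v\preceq_bz$ if agent $b$ may report $z$ when the truth is $v$. This is a partial order, and $\Theta_b(z,v)=0$ unless $v\preceq_bz$. Matrices with this support condition are closed under multiplication, and they include $J_b$ and $\mathrm{Id}$. Consequently,

$$J_b^t=J_b(\mathrm{Id}+t\Theta_b)^{-1}$$

satisfies the support condition too. It has total mass one, and for small $|t|$ its allowed entries are positive. It is therefore a valid law, and with the perturbed tables it reproduces $J_bQ$.

*The overpayment changes.* The derivative of $OP_r(a)$ at $t=0$ is $\sum_{x,z}J_a(x,z)(\Theta_ar)(z)$. If $(\Theta_ar)(z^*)\ne0$, this linear function is nonzero for almost every $J_a$. It remains to prove that $(\Theta_ar)(z^*)\ne0$ for almost every $f$.

Fix the features outside $T$ at their values in $z^\circ$, and index patterns by subsets $u\subseteq T$. Let $g(u)$ be the resulting restriction of $r$, which is not constant. Let $F$ and $\Delta$ be the square matrices with rows $Q_u^{\mathrm{ch}(T)}$ and $\partial_jQ_u^{\mathrm{ch}(T)}$. Put $\Lambda=\Delta F^{-1}$, a matrix of rational functions of $f$. Then $(\Theta_ar)(z^*)=(\Lambda g)(T)$.

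For any $k\in T$, Lemma 1(c) gives a matching of $T$ onto $\mathrm{ch}(T)$ that pairs $k$ with $j$. At its copy tables, every function $\psi$ satisfies

$$(\Lambda\psi)(u)=\psi(u\cup\{k\})-\psi(u\setminus\{k\}).$$

This has two consequences. First, $(\Lambda g)(v)\not\equiv0$ for some $v$. Second, $\Lambda(u,u\oplus k)\not\equiv0$ for all $u$ and $k$.

Since $T\subseteq\mathrm{pa}(j)$, the entries $f_j(v)$ for $v\subseteq T$ are distinct variables. The matrix $\Delta$ does not depend on them. The derivative of $F$ with respect to $f_j(v)$ has row $v$ equal to row $v$ of $\Delta$, and its other rows are zero. Differentiating the inverse gives

$$\frac{\partial(\Lambda g)(u)}{\partial f_j(v)}=-\Lambda(u,v)\,(\Lambda g)(v).$$

Thus $(\Lambda g)(v)\not\equiv0$ implies $(\Lambda g)(v\oplus k)\not\equiv0$ for every $k\in T$. The cube of subsets of $T$ is connected, so $(\Lambda g)(T)\not\equiv0$. ∎

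### A.6. Proofs for Corollaries 1–3

**Corollary 1.** By Hall's theorem, all features are essential exactly when $|\mathrm{ch}(T)|\ge|T|$ for all $T$. With a single agent, no bottleneck is resolved. A bottleneck exists exactly when some $\mathrm{pa}(j)$ contains a tight set. ∎

**Corollary 2.** For (i), discard $Y_W$. For (ii), index the rows of $J_b$ by $(x,y_W)$. In Case 1, perturb one row whose report is all ones. In Case 2, multiply on the right by $(\mathrm{Id}+t\Theta_b)^{-1}$ as before. Both arguments are otherwise unchanged. ∎

**Corollary 3.** For $|x|\le s$, the law conditional on $X\subseteq x$ is a model on $G[x]$ that satisfies Assumption 4. If the condition holds, Theorem 1(i) identifies $P(X_i^*=1,\ X\subseteq x)$ for every such $x\ni i$. This probability is zero when $i\notin x$. Möbius inversion gives $P(X_i^*=1,\ X=x)$ for every possible report, and hence $MR_i$.

Conversely, suppose $i$ is not auditable in $G[x]$. If it is inessential there, apply Case 1 within $G[x]$ and perturb row $x$. If it lies in a bottleneck $(T,j)$ of $G[x]$, apply Case 2 with $z^*=T$. The matrix $\Theta_a$ links each pattern only to its subsets, so the construction stays within patterns of size at most $s$. ∎

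### A.7. Proof for Theorem 2

**Identity (1).** By (E1), the anchors $k(i,j)$ for $i\in\mathrm{pa}(j)$ are distinct, and $\mathrm{pa}(k(i,j))\cap\mathrm{pa}(j)=\{i\}$. All their parents lie in $\Gamma_j$.

On the event $X\cap\Gamma_j=w$, we have $X^*\cap\Gamma_j\subseteq w$. So, given $(X,X^*)$, the factor of $\phi_{j,w}$ for $i\in w$ has mean $X_i^*\big(f_k(\{i\})-f_k(\emptyset)\big)$, where $k=k(i,j)$. By conditional independence,

$$\mathbb E[\phi_{j,w}]=P(X\cap\Gamma_j=X^*\cap\Gamma_j=w)\prod_{i\in w}\big(f_{k(i,j)}(\{i\})-f_{k(i,j)}(\emptyset)\big),$$

and $\mathbb E[Y_j\phi_{j,w}]=f_j(w)\,\mathbb E[\phi_{j,w}]$. This proves (1) and shows that $|\mathbb E[\phi_{j,w}]|\ge\gamma^s\eta$.

**Mean of (2).** Condition on $X=x$ and $X^*=z$, and suppose the cluster $K$ is good. The anchors $j_t$ are distinct, and all their parents in $x$ lie in $K$. The mean of the product indexed by $v$ is therefore obtained by replacing each $y_{j_t}$ with $f_{j_t}(z\cap K)$.

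If $z\cap K=v$, every factor equals one. Otherwise, take the first $t$ at which $z$ and $v$ differ in coordinate $i_t$. Then $f_{j_t}(z\cap K)=f_{j_t}(v\oplus i_t)$, so that factor is zero. Hence $H_i$ has conditional mean $\mathbf 1\{z_i=0\}$.

It follows that $\theta_i:=\mathbb E[H_i]/\mathbb E[X_i]$ satisfies

$$0\le\theta_i\le MR_i\le\theta_i+\rho_i.$$

We also have $|H_i|\le(2/\gamma)^s$, and $\mathbb E[X_i]\ge\eta$ by (E3).

**Concentration.** The variables $\phi_{j,w}$, $Y_j\phi_{j,w}$, $X_i$ and $(\gamma/2)^sH_i$ lie in $[-1,1]$. There are at most $4M(N+1)^s$ of them. By Hoeffding's inequality, with probability at least $1-\delta$, all their sample averages are within

$$\lambda=\sqrt{2\log(8M(N+1)^s/\delta)/n}$$

of their means. We work on this event.

We use the following elementary bound. Suppose a ratio has absolute value at most one and its denominator has absolute value at least $\beta$. If the numerator and denominator each change by at most $e\le\beta/2$, then the ratio changes by at most $4e/\beta$. The hypothesis $\epsilon\le1$ ensures $e\le\beta/2$ in each use below.

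The estimates of $f_k(\emptyset)$ have error at most $4\lambda/\eta$. Substituting them changes $\phi_{j,w}$ by at most $4s\lambda/\eta$. Both averages in (1) then have error at most $5s\lambda/\eta$. So every estimated table entry has error at most

$$\kappa:=\frac{20s\lambda}{\gamma^s\eta^2}\le\frac\gamma4.$$

Each factor in (2), true or estimated, has absolute value at most $2/\gamma$. Estimation changes it by at most $(\kappa+2\kappa/\gamma)/(\gamma/2)\le6\kappa/\gamma^2$. Therefore, at every $(x,y)$,

$$|\widehat H_i-H_i|\le x_i\,2^{s-1}s\,(2/\gamma)^{s-1}\frac{6\kappa}{\gamma^2}=x_i\,\frac{30s^24^s\lambda}{\gamma^{2s+1}\eta^2}.$$

Finally, the ratio of the sample averages of $H_i$ and $X_i$ is within $4(2/\gamma)^s\lambda/\eta$ of $\theta_i$. Adding the last two bounds gives $|\widehat{MR}_i-\theta_i|\le\epsilon$, which proves the theorem. ∎

### A.8. Proof for Proposition 1

Take features $1,\dots,s$ and anchors $0,\dots,s$, with $\mathrm{pa}(j)=\{j,j+1\}\cap[s]$ and

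$$f_j(z)=\tfrac12\big(1-\gamma(-1)^{|z\cap\mathrm{pa}(j)|}\big).$$

Conditions (E1) and (E2) hold, and every cluster is good.

For $b\in\{0,1\}$, define model $b$ as an equal mixture of two parts. In the first part, $X^*$ is uniform and $X=X^*$. In the second, $X$ is all ones and $X^*$ is uniform subject to $X_m^*=b$. Since $|\Gamma_j|\le4$, (E3) holds with $\eta=1/32$. The rate $MR_m$ is $2/3$ when $b=0$ and zero when $b=1$.

Let $u=\gamma^m$, and put $\chi_1=(-1)^{Y_0+\dots+Y_{m-1}}$ and $\chi_2=(-1)^{Y_m+\dots+Y_s}$. In the second part, a nontrivial parity of the anchors has nonzero mean only if it is $\chi_1$, $\chi_2$ or $\chi_1\chi_2$. Their means are $(-1)^bu$, $(-1)^bu$ and $u^2$. Relative to the uniform law, $Y$ therefore has density

$$\big(1+(-1)^bu\chi_1\big)\big(1+(-1)^bu\chi_2\big).$$

The Kullback–Leibler divergence between these two laws is $2u\log\frac{1+u}{1-u}\le8u^2$. By convexity, the divergence between the observed laws of the two models is at most $4u^2$.

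If $n\le u^{-2}/8=\gamma^{-(s+1)}/8$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Every test between the models then errs with probability at least $1/4$ under one of them. An estimate with error below $1/3$ determines the model, which proves the claim. ∎
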